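# THE STATISTICAL PRICE OF CONVEXITY IN CLASSIFICATION AND CONDITIONAL PROBABILITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Suppose that $P(Y=1|X=x)=\sigma(w^Tx)$ on $\mathbb R^d$, with a known link $\sigma$ and an arbitrary input distribution. From $n$ observations one can classify, and estimate the conditional probability, with excess error of order $\sqrt{d/n}$. We determine what remains possible when the estimate must minimize a convex empirical risk, where the loss may depend on the link, the sample size and the input. Under a tail condition, the best worst-case error has exact order $\sqrt{(d/n)\,|\sigma^{-1}(d/n)|}$. Convexity is therefore free in the truncated linear model of the modified Huber loss. It costs a factor $\sqrt{\ln(n/d)}$ in the logistic model and a power of $n/d$ in Student models. In the Cauchy model no convex loss is uniformly consistent. For Student and Cauchy links, the lower bound for probability estimation persists when the input distribution is known and an arbitrary penalty is allowed.

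*Key words and phrases.* Classification, convex loss, conditional probability, link function, minimax rate.

**1. Motivation.** Many classifiers for a label $Y\in\{\pm1\}$ are computed by minimizing $\sum_i\phi(Y_if(X_i))$ over a linear class, with $\phi$ convex. Zhang [17] showed that such a method also fits a probability model. If $f_\phi^*(\eta)$ minimizes
$$Q(\eta,p)=\eta\phi(p)+(1-\eta)\phi(-p),$$
then the inverse of $f_\phi^*$, when it exists, turns the score $f(x)$ into an estimate of $\eta(x)=P(Y=1|X=x)$. He noted that different losses can share one model and yet behave differently. He also criticized the logistic and exponential losses because they need large scores to represent rare events, and he proposed the modified Huber loss as a remedy.

That remedy changes the model along with the loss. Suppose instead that the model is given and correct:
$$\eta(x)=\sigma(w^Tx),\qquad w\in\mathbb R^d.\tag{1}$$
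Can a well-designed convex loss remove the difficulty with rare events, or does the difficulty come from convexity itself?

We show that it comes from convexity. Put $\kappa=d/n$, and let $q(\kappa)=|\sigma^{-1}(\kappa)|$ be the size of the score that represents probability $\kappa$. In the notation of [17] this is $|f_\phi^*(\kappa)|$. The minimax rate in (1) is $\sqrt\kappa$ for every link, but the best rate of any convex loss is $\sqrt{\kappa q(\kappa)}$. For the usual links this gives:

- Truncated linear: $\kappa^{1/2}$.
- Probit: $\kappa^{1/2}\ln^{1/4}(1/\kappa)$.
- Logistic: $\kappa^{1/2}\ln^{1/2}(1/\kappa)$.
- Student with $\nu>1$ degrees of freedom: $\kappa^{(\nu-1)/(2\nu)}$.
- Cauchy: $1$.

The reason is that a convex loss pulls at least as hard on a badly misclassified point as on a point at the decision boundary. A sample may contain about $d$ labels that each had probability $\kappa$, and each of them pulls over a distance $q(\kappa)$. Moving the remaining scores by $\delta$ costs only about $n\delta^2$. The two effects balance at $\delta^2=\kappa q(\kappa)$.

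Several earlier results are related. Long and Servedio [12] showed that convex potentials fail under random label noise, and Ben-David, Loker, Srebro and Sridharan [3] proved lower bounds for all convex margin losses. The idea that a distant mislabeled point can drag the classifier is present in that work. Those failures are approximation errors, which persist with infinite data. In (1), a suitable convex loss has no approximation error. Reid and Williamson [13] characterized the convex losses that have a given link, and Telgarsky, Dudík and Schapire [14] proved convergence of the fitted probabilities for a fixed distribution.

For the logistic likelihood, Chardon, Lerasle and Mourtada [5] obtained sharp bounds under Gaussian inputs and nearly sharp ones under regular inputs. The closest work is that of Chardon, Pathak and Zhivotovskiy [6], who proved that the worst-case logistic log-likelihood ratio has order $d\ln(en/d)$ for $d\ge3$. They do not study estimation error or other losses. We share their device of isolating a rare label with a polynomial. Baraud and Chen [2] gave a nonconvex estimator with squared Hellinger error $O(\kappa\ln(1/\kappa))$ for arbitrary inputs.

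The cost of convexity has also been studied in linear regression. Celentano and Montanari [4] treat convex penalties in high dimension. Feng, Kao, Xu and Samworth [9] show that, under Cauchy noise, the best convex loss keeps more than 87% of the asymptotic efficiency. By our result, once only the sign of the response is observed, no convex loss is even uniformly consistent.

Section 2 proves the lower and upper bounds, and Section 3 applies them to particular links. Section 4 allows the method to know the input distribution.

**2. Estimation error under convex risk minimization.** We assume throughout that $\kappa=d/n\le1/4$. We write $y=(Y+1)/2$ and $T(p)=\min(\max(p,-1),1)$.

DEFINITION 2.1. A *link* is a Lipschitz distribution function $\sigma$ with $\sigma(-s)=1-\sigma(s)$, whose derivative is bounded away from zero on $(-1,1)$. We put
$$q(\kappa)=\max\{s:\sigma(-s)\ge\kappa\},\qquad \rho=\min\big(1,\sqrt{\kappa q(\kappa)}\big).$$

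Positive constants $c,C$ depend only on $\sigma$ and may change between occurrences. We have $q(\kappa)\ge c$, and
$$|\sigma(p)-\sigma(s)|\ge c\min(|p-s|,1)\qquad(|s|\le1/2,\ p\in\mathbb R).\tag{2}$$

A vector $v$ predicts $+1$ when $v^Tx\ge0$ and $-1$ otherwise. Let $e_{\rm cl}(v)$ be its classification error minus the Bayes error, and let $e_{\rm pr}(v)=\mathbf E_X|\sigma(v^TX)-\eta(X)|$. A wrong prediction at $x$ costs $|2\eta(x)-1|$, so $e_{\rm cl}\le2e_{\rm pr}$.

DEFINITION 2.2. A *convex loss* is a real function $\ell(v;x,Y)$ that is convex in $v\in\mathbb R^d$ and measurable in $x$. It may depend on $\sigma$, $n$ and $d$. It is a *score loss* if, for Lebesgue almost every $x$, there are convex functions $\phi_{x,\pm}$ with $\ell(v;x,\pm1)=\phi_{x,\pm}(v^Tx)$.

Score losses include asymmetric losses and losses weighted by the input. General convex losses also include every finite convex penalty.

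With $F(v)=\sum_{i=1}^n\ell(v;X_i,Y_i)$, define
$$\mathcal R_{\rm cl}(\ell)=\sup\ \mathbf E\ \inf_{v_0}\ \sup\{e_{\rm cl}(v):F(v)\le F(v_0)\},\tag{3}$$
where the first supremum is over all distributions satisfying (1). Define $\mathcal R_{\rm pr}(\ell)$ in the same way from $e_{\rm pr}$.

If $F$ has a unique minimizer, the quantity inside the expectation is its error. If there are several minimizers, the worst one counts. Some such convention is needed, since every estimator minimizes the loss $\ell=0$. To bound (3) from below, it suffices to move each $v$, without increasing $F$, to a vector with a large error.

2.1. *The rate without convexity.* We use the following standard bound. Let $\mathcal G$ consist of the functions $z\mapsto g_z(f(z))$, where $f$ ranges over a $d$-dimensional linear space and each $g_z:\mathbb R\to[-1,1]$ is monotone. This class has pseudo-dimension at most $d$, so its $L_2$ covering numbers are at most $(C/\varepsilon)^{Cd}$ under every probability measure ([15], Theorem 2.6.7). The entropy integral ([15], Corollary 2.2.8) then gives, for independent random signs $\epsilon_i$ and real numbers $b_i$,
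$$\mathbf E\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_ib_ig(z_i)\Big|\le C\Big(d\sum_ib_i^2\Big)^{1/2}.\tag{4}$$
Covering numbers multiply, so (4) also holds for sums and products of two such classes.

PROPOSITION 2.1. *For either error, the minimax risk over all estimators in model* (1) *has order $\sqrt\kappa$. Moreover, $\mathcal R_{\rm cl}(\ell)\ge c\sqrt\kappa$ for every convex loss.*

PROOF. For the upper bound we use the minimum distance method of Yatracos [16]. Let $\hat v$ minimize, to within $1/n$,
$$\sup_h\Big|\frac1n\sum_i\big(y_i-\sigma(v^TX_i)\big)\operatorname{sign}(h^TX_i)\Big|.$$
The population version of this criterion equals $e_{\rm pr}(v)$, as the choice $h=w-v$ shows. By symmetrization and (4), the expected uniform distance between the two versions is at most $C\sqrt\kappa$.

For the lower bound, let $X$ be uniform on the basis vectors and let $w$ be uniform on $\{\pm\delta\}^d$, with $\delta=c\sqrt\kappa$. Sample laws that differ in one sign have relative entropy at most $Cn\delta^2/d\le1$. By Pinsker's inequality, each basis vector is misclassified with probability at least $c$, and each such error costs $c\delta/d$. Only finitely many samples and distributions occur here. We may therefore apply the bound to an estimator that selects a point in a sufficiently low sublevel set of $F$, which gives the claim about (3). □

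2.2. *A lower bound for classification.* The first lemma lets us place a finite problem where the loss varies little with $x$.

LEMMA 2.1. *Let $x\ne0$ be a density point of a measurable set $E\subset\mathbb R^d$, and let $G\subset x^\perp$ be finite. For all large $M$ there is an $x'$ with $|x'-x|\le1/M$ and $x'+G/M\subset E$. The maps $g\mapsto v^T(x'+g/M)$, $v\in\mathbb R^d$, are exactly the affine functions on $x^\perp$.*

PROOF. For each $g\in G$, the points $x'$ of the ball $|x'-x|\le1/M$ with $x'+g/M\notin E$ have measure $o(M^{-d})$. The second assertion holds because $x'\notin x^\perp$. □

Let $V$ be a space of functions on a finite set. Assume that $V$ contains the constants, separates points and has dimension at most $d$. Using a basis of $V$ modulo constants as coordinates in $x^\perp$, we can identify the finite set with a subset of any $E$ of positive measure, so that the linear functions restrict to $V$. We call this *placing $V$ in $E$*.

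THEOREM 2.1. *For every link, every $d\ge5$ and every score loss $\ell$,*
$$\mathcal R_{\rm cl}(\ell)\ge c\rho.$$

PROOF. Put $t=q(\kappa)$ and $\delta=\alpha\rho$, where $\alpha$ is a small constant. Proposition 2.1 covers bounded $t$. We may therefore assume that $t$ exceeds a constant, chosen after $\alpha$, so large that $1/\kappa$, $n$ and $\delta^2/\kappa$ are all large. We may also assume that $\mathcal R_{\rm cl}(\ell)\le c_0\delta$ for a small constant $c_0$, since otherwise we are done.

*Step 1: the slopes at zero are balanced.* Fix $x\ne0$ at which $\ell$ has the score form, and put
$$Q_x(\eta,p)=\eta\phi_{x,+}(p)+(1-\eta)\phi_{x,-}(p).$$
Consider the two distributions concentrated at $x$ with true scores $-\delta$ and $\delta$. A wrong prediction costs at least $c\delta$. By the inequalities of Markov and Chebyshev, there are label frequencies $\eta_1<1/2<\eta_2$, both within $C\delta$ of $1/2$, with the following property: $Q_x(\eta_1,\cdot)$ has a nonempty sublevel set inside $(-\infty,0)$, and $Q_x(\eta_2,\cdot)$ has one inside $[0,\infty)$.

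The left derivative of $Q_x(\eta,\cdot)$ at $0$ is thus positive at $\eta_1$ and nonpositive at $\eta_2$. Being affine in $\eta$, it equals
$$A_x(\pi_x-\eta),\qquad\text{where } A_x>0\text{ and }|\pi_x-1/2|\le C\delta\le1/6.\tag{5}$$
If $A\le A_x\le2A$, convexity gives
$$\begin{aligned}&\phi_{x,+}'\le-A/3,&&\phi_{x,-}'\le4A/3&&\text{on }(-\infty,0),\\&\phi_{x,+}'\ge-4A/3,&&\phi_{x,-}'\ge A/3&&\text{on }(0,\infty).\end{aligned}\tag{6}$$

*Step 2: $\phi_{x,-}$ is nondecreasing for almost every $x$.* Suppose not. By countable additivity there are $A,K>0$ and a set $E$ of positive measure on which $A\le A_x\le2A$ and
$$\phi_{x,-}'\le-1/K\ \text{ on }(-\infty,-K),\qquad \phi_{x,-}'\ge A/4\ \text{ on }(-1/K,0).$$
Take $R\ge\max(1,K^2,2nAK)$. Place in $E$ the space of functions on four points $z_0,z_1,z_2,z_3$ that satisfy
$$f(z_3)=R\big(f(z_1)+f(z_2)\big)-(2R-1)f(z_0).$$
Give $z_1$ mass $0.7$ and each other point mass $0.1$. Let the true scores at $z_0,z_1,z_2$ be a very large multiple of $(1,-1,-1)$. With probability at least $1/2$, all labels agree with the true signs, $z_3$ is observed, and $z_1$ is observed at least six times as often as $z_2$.

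On this event, suppose that $f$ classifies $z_0,z_1,z_2$ correctly. Then
$$f(z_3)\le-R\big(|f(z_0)|+|f(z_1)|+|f(z_2)|\big).$$
If $f(z_3)<-K$, shrink $f$ by a scalar factor until $f(z_3)=-K$. Per unit rise of $f(z_3)$, the loss at $z_3$ falls by at least $1/K$, while by (6) the remaining loss rises by at most $4nA/(3R)$. Hence $F$ does not increase.

We now have $|f(z_1)|+|f(z_2)|\le1/K$. Raise $f(z_2)$ to $0$ and lower $f(z_1)$ by the same amount. Since $6\cdot A/4>4A/3$, again $F$ does not increase, and $z_2$ is now misclassified. Thus $\mathcal R_{\rm cl}(\ell)\ge c$, a contradiction.

*Step 3: a rare label overturns a frequent one.* Choose $A$ and a set $E$ of positive measure on which $A\le A_x\le2A$ and $\phi_{x,-}$ is nondecreasing. Put
$$J=\lfloor1/\kappa\rfloor,\qquad R=\frac t{4\delta}+\frac14.$$
A *block* consists of points $z_+,z_-,a_1,\dots,a_J,b_1,\dots,b_J$. Its functions are those for which $j\mapsto f(b_j)$ is a polynomial of degree at most two and
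$$f(a_j)=\tfrac12f(b_j)+Rf(z_-)-\big(R-\tfrac12\big)f(z_+).\tag{7}$$
This space has dimension five and contains the constants. Place the direct sum of $k=\lfloor d/5\rfloor$ blocks in $E$.

Let the true score be $\pm\delta$ at $z_\pm$ and $-t$ at every $a_j$ and $b_j$. This agrees with (7). Give each $a_j$ and $b_j$ mass $1/n$, and divide the remaining mass equally among the $2k$ points $z_\pm$. Each of these receives between $1/d$ and $5/d$.

In a given block, consider the event that for some $j$:

- $a_j$ is observed exactly once, with label $+1$;
- $b_j$ is observed exactly once, with label $-1$;
- all observations at the other $a_i$ and $b_i$ have label $-1$.

Its probability is
$$Jn(n-1)\,\frac\kappa n\,\frac{1-\kappa}n\Big(1-\frac{2+2(J-1)\kappa}n\Big)^{n-2}\ge p_0,$$
where $p_0>0$ is an absolute constant.

Put $W=\sum_{i:X_i=z_-}(\pi_{z_-}-y_i)$. By (5),
$$\mathbf E|W|\le C\delta/\kappa+\sqrt{5/\kappa}\le C\delta/\kappa.$$
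Hence, for a constant $C_1$ independent of $\alpha$, the event above and the inequality $W\le C_1\delta/\kappa$ hold together with probability at least $p_0/2$. In that case we call the block *bad*.

Suppose that $f$ classifies $z_+$ and $z_-$ correctly in a bad block, and put $\Delta=-f(z_-)>0$. By (7), $\frac12f(b_j)-f(a_j)\ge R\Delta$. We can therefore write $R\Delta=u_1+u_2$ with
$$0\le u_1\le\max(-f(a_j),0),\qquad 0\le2u_2\le\max(f(b_j),0).$$
Add to $f$ the function $h$ that vanishes on the other blocks and has
$$h(z_+)=0,\qquad h(z_-)=\Delta,$$
$$h(a_i)=u_1-R\Delta(i-j)^2,\qquad h(b_i)=-2u_2-2R\Delta(i-j)^2.$$
This function satisfies (7).

By (6), the losses at $a_j$ and $b_j$ together fall by at least $AR\Delta/3\ge At\Delta/(12\delta)$. At the other $a_i$ and $b_i$ we have $h\le0$, so no loss rises there. By (5), the loss at $z_-$ rises by at most $2AC_1\delta\Delta/\kappa$. Since $\delta^2\le\alpha^2\kappa t$, the total change is negative if $\alpha^2<1/(24C_1)$. The new function misclassifies $z_-$.

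Thus every $f$ can be changed, without increasing $F$, so that it misclassifies $z_+$ or $z_-$ in each bad block. Each such error costs at least $c\delta/d$, and the expected number of bad blocks is at least $kp_0/2\ge cd$. □

2.3. *General convex losses.* For probability estimation, nothing is gained by letting the loss depend on the whole vector $v$.

LEMMA 2.2. *There are constants $c_1$ and $n_0$ such that, for $d\ge3$ and $n\ge n_0$, every convex loss with $\mathcal R_{\rm pr}(\ell)\le c_1$ is a score loss.*

PROOF. The map $x\mapsto(\ell(\cdot;x,1),\ell(\cdot;x,-1))$ is measurable into the separable space of pairs of continuous functions, under locally uniform convergence. By the Lebesgue density theorem, almost every $x$ is a density point of the preimage of each neighborhood of its image. Fix such an $x\ne0$.

Suppose that one of the functions $\ell(\cdot;x,\pm1)$ is not constant along $x^\perp$. We can then choose a subgradient of each function, at suitable points, whose projections $\zeta_\pm$ on $x^\perp$ satisfy $Z=\max|\zeta_\pm|>0$. Put $\zeta(\eta)=\eta\zeta_++(1-\eta)\zeta_-$. For one of $s=\pm1/4$ we have $|\zeta(\sigma(s))|\ge cZ$. Choose orthonormal $e_1,e_2\in x^\perp$ whose span contains $\zeta_\pm$, with $e_1$ in the direction of $\zeta(\sigma(s))$.

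Let $G$ consist of $0,e_1,e_2$, each with mass $1/4$, and of $2d$ further points in the unit ball of $x^\perp$, each with mass $1/(8d)$. Choose the latter so that any $d$ of them are affinely independent. Lemma 2.1 gives $M_m\to\infty$ and $x_m$ with $|x_m-x|\le1/M_m$, such that the losses at all the points $x_m+g/M_m$ converge locally uniformly to the losses at $x$. Give these points the true scores $s+\theta e_1^Tg$, where $\theta\le1/4$ is a small constant.

Let $n\ge\theta^{-2}$. By the inequalities of Markov and Chebyshev, for each $m$ there are a sample and a vector $v_m$ with
$$|\bar y-\sigma(s)|\le C\theta,\qquad F_m(v_m)\le F_m(0),\qquad e_{\rm pr}(v_m)\le5c_1.$$
Here $\bar y$ is the frequency of the label $+1$, and $F_m$ is the objective for that sample. If $c_1$ is small, (2) shows that the fitted scores at $0,e_1,e_2$ are within $\theta/4$ of the truth. It also shows that at least $d$ of the other fitted scores lie in $[-1,1]$.

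It follows that the projection of $v_m/M_m$ on $x^\perp$ is bounded. Since $v_m^Tx_m$ is bounded and $|x_m-x|\le1/M_m$, the component of $v_m$ along $x$ is bounded too. Along a subsequence, $\bar y$ is constant and $v_m/M_m\to u\in x^\perp$, where $|e_1^Tu-\theta|\le\theta/2$ and $|e_2^Tu|\le\theta/2$. For small $\theta$,
$$\zeta(\bar y)^Tu\ge cZ\theta-CZ\theta^2>0.$$
The function $\bar F=\bar y\,\ell(\cdot;x,1)+(1-\bar y)\ell(\cdot;x,-1)$ therefore satisfies $\bar F(\lambda u)\to\infty$ as $\lambda\to\infty$.

On the other hand, convexity gives $F_m(\lambda v_m/M_m)\le F_m(0)$ for $0\le\lambda\le M_m$. Since $F_m/n\to\bar F$ locally uniformly, we obtain $\bar F(\lambda u)\le\bar F(0)$ for all $\lambda\ge0$, a contradiction. □

THEOREM 2.2. *For every link, every $d\ge5$ and every convex loss $\ell$,*
$$\mathcal R_{\rm pr}(\ell)\ge c\rho.$$

PROOF. Proposition 2.1 covers $n<n_0$. Otherwise, either $\mathcal R_{\rm pr}(\ell)>c_1\ge c_1\rho$, or Lemma 2.2 and Theorem 2.1 apply. □

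2.4. *A loss that attains the bound.* We now impose a tail condition: for some $\beta>1$ and $s_0>0$,
$$(s_0+s)^\beta\sigma(-s)\ \text{ is nonincreasing on }[0,\infty).\tag{8}$$
We use the matching loss of Auer, Herbster and Warmuth [1],
$$\ell_\sigma(v;x,Y)=\phi_\sigma(Yv^Tx),\qquad\phi_\sigma(p)=\int_p^\infty\sigma(-s)\,ds.$$

The main tool is a bound for truncated linear functions. A direct use of (4) does not localize, and the usual covering argument loses a logarithm. We avoid that loss by combining sampling in the style of Clarkson and Shor [7] with a leave-one-out bound on leverages from Cohen et al. [8].

LEMMA 2.3. *Let $y_i$ be independent Bernoulli variables with means $\eta_i\le1/2$, and let $V\subset\mathbb R^n$ be a subspace of dimension at most $d$. Put*
$$S(u)=\sum_i(y_i-\eta_i)T(u_i),\qquad H(u)=\sum_i\eta_iT(u_i)^2.$$
*For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ such that $\mathbf E\sup_{u\in V}(S(u)-\gamma H(u))\le C_\gamma d$.*

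PROOF. Fix $r\ge d$ and let $U=\{u\in V:H(u)\le r\}$. For an index set $I$, define
$$|u|_I^2=\sum_{i\in I}u_i^2,\qquad\lambda_i(I)=\sup\{u_i^2:u\in V,\ |u|_I\le1\}\in[0,\infty].$$
Let $U_I=\{u\in U:|u|_I^2\le8d\}$, and call $I$ *good* if $\sum_i\eta_i\min(1,\lambda_i(I))\le8r$. Draw $I$, independently of the labels, by including each $i$ independently with probability $p_i=d\eta_i/r\le1/2$. We claim that
$$P(I\text{ is good and }u\in U_I)\ge4^{-d}/2\qquad\text{for every }u\in U.\tag{9}$$

The set $B=\{i:|u_i|>1\}$ has $\sum_Bp_i\le d$, so $I$ misses $B$ with probability at least $4^{-d}$. Condition on this event. Then $\mathbf E|u|_I^2\le d$.

The numbers $\lambda_i(I)$, $i\in I$, are the diagonal entries of an orthogonal projection of rank at most $d$. For $i\in I$, the definition gives $\min(1,\lambda_i(I\setminus i))\le2\lambda_i(I)$. Also $\lambda_i(I)\le\lambda_i(I\setminus i)$, and the latter is independent of the event $i\in I$. Hence
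$$\mathbf E\sum_{i\notin B}p_i\min(1,\lambda_i(I))\le\mathbf E\sum_{i\in I}\min(1,\lambda_i(I\setminus i))\le2d.$$
Thus $|u|_I^2+\sum_ip_i\min(1,\lambda_i(I))$ has conditional mean at most $4d$, and Markov's inequality proves (9).

Next fix a good $I$. Symmetrize $S$, and split the sum according to whether $\lambda_i(I)>1$. The indices with $\lambda_i(I)>1$ have $\sum\eta_i\le8r$. By (4) with $b_i=y_i-\eta_i$, they contribute at most $C\sqrt{dr}$ to the expected supremum.

For each other index, $u_i=\xi_i^Tu|_I$ on $V$, for a vector $\xi_i$ with $|\xi_i|^2=\lambda_i(I)$. The contraction principle ([11], Theorem 4.12) removes $T$, and the Schwarz inequality bounds the contribution of these indices over $U_I$ by $C\sqrt{8d}\sqrt{8r}$. Therefore
$$m:=\mathbf E\sup_{U_I}S\le C\sqrt{dr}.$$

The summands of $S$ are independent, centered and bounded by $1$, and $\operatorname{Var}S(u)\le r$ on $U$. Under these conditions the inequality of Klein and Rio ([10], Theorem 1.1) states that
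$$P\Big(\sup_{U_I}S\ge m+x\Big)\le\exp\Big(-\frac{x^2}{2r+4m+3x}\Big).$$
If $r\ge C_\gamma d$, this gives $P(\sup_{U_I}S>\gamma r/2)\le e^{-c_\gamma r}$. By (9) and Fubini's theorem, after enlarging $C_\gamma$,
$$P\Big(\sup_US>\gamma r/2\Big)\le2\cdot4^de^{-c_\gamma r}\le e^{-c_\gamma r/2}.$$

Finally, if $S(u)-\gamma H(u)>\gamma r/2$, then for some $j\ge0$ we have $H(u)\le2^jr$ and $S(u)>\gamma2^jr/2$. Summing over $j$ and integrating over $r\ge C_\gamma d$ proves the lemma. □

THEOREM 2.3. *If the link satisfies* (8), *then for every $d\ge1$,*
$$\mathcal R_{\rm cl}(\ell_\sigma)\le2\mathcal R_{\rm pr}(\ell_\sigma)\le C\rho.$$

PROOF. Write $\phi=\phi_\sigma$, and note that $\phi(-p)=\phi(p)+p$. Replacing $(X,Y)$ by $(-X,-Y)$ where necessary, we may assume that all true scores are nonpositive.

Consider an observation with true score $-t$, probability $\eta=\sigma(-t)$ and fitted score $-t+h$. Put $D=(\sigma(-t+h)-\eta)^2$. Its loss exceeds its loss under $w$ by
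$$Z=B(h)-(y-\eta)h,\qquad B(h)=\int_0^h\big(\sigma(-t+s)-\eta\big)\,ds.$$
Since $\sigma$ is monotone and Lipschitz, $B(h)\ge cD$.

Condition (8) gives $\phi(t)\le C\eta(1+t)$. We can thus take $\tau=C(1+q(\kappa))$ so that, whenever $\eta\ge\kappa$,
$$\tau\ge1+t,\qquad\phi(-t)\le\tau/4,\qquad\phi(t)\le\eta\tau/2.$$

Suppose first that $\eta\ge\kappa$. By (8), the ratio $\sigma(-t+s)/\eta$ is at least $(s_0+t)/(s_0+t-s)$ for $0\le s\le t$, and at most this quantity for $s\le0$. Using (2) as well when $s>t$, we find
$$|\sigma(-t+s)-\eta|\ge c\eta\min(|s|/\tau,1).$$
Hence $B(h)\ge c\tau\eta T(u)^2$, where $u=h/\tau$. We claim that, for a small constant $\gamma\le1/8$,
$$Z\ge\gamma D+\tau\big[\gamma\eta T(u)^2-(y-\eta)T(u)\big].\tag{10}$$
There are three cases:

- $|u|\le1$ or $(y-\eta)u\le0$: the two lower bounds on $B(h)$ suffice.
- $y=1$ and $u>1$: we have $Z\ge-\phi(-t)\ge-\tau/4$, while the right side is at most $\gamma+\tau(\gamma-1/2)\le-\tau/4$.
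- $y=0$ and $u<-1$: we have $Z\ge-\phi(t)\ge-\eta\tau/2$, while the right side is at most $\gamma\eta^2+\eta\tau(\gamma-1)\le-\eta\tau/2$.

Suppose next that $\eta<\kappa$. The Lipschitz property gives $\phi(Yp)\ge c(y-\sigma(p))^2$, so
$$Z\ge cD-\big[\phi(-Yt)+C(y-\eta)^2\big].$$
The bracket has conditional mean at most $\phi(t)+t\sigma(-t)+C\kappa$. The function $\phi(t)+t\sigma(-t)$ is nonincreasing and $t>q(\kappa)$, so this mean is at most $C\kappa\tau$.

Now sum over the observations. Conditionally on the inputs, apply Lemma 2.3 to the observations with $\eta_i\ge\kappa$, taking $u_i=(v-w)^TX_i/\tau$. We obtain
$$\mathbf E\sup_{v:F(v)\le F(w)}\frac1n\sum_i\big(\sigma(v^TX_i)-\eta(X_i)\big)^2\le C\kappa\tau.\tag{11}$$
The function $|\sigma(v^Tx)-\eta(x)|$ is a sum of two monotone functions of $v^Tx$. By symmetrization and (4), the expected uniform distance between its sample mean and $e_{\rm pr}(v)$ is at most $C\sqrt\kappa$. Taking $v_0=w$ in (3) and applying the Schwarz inequality to (11) gives $\mathcal R_{\rm pr}(\ell_\sigma)\le C\sqrt{\kappa q(\kappa)}$. Since also $e_{\rm pr}\le1$, the theorem follows. □

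COROLLARY 2.1. *Let $d\ge5$ and let the link satisfy* (8). *Then*
$$\inf_{\text{score losses}}\mathcal R_{\rm cl}(\ell)\ \asymp\ \inf_{\text{convex losses}}\mathcal R_{\rm pr}(\ell)\ \asymp\ \sqrt{\frac dn\,q\Big(\frac dn\Big)}.$$
*These rates agree with the minimax rate as $d/n\to0$ if and only if $\sigma$ reaches $0$ at a finite score.*

PROOF. Under (8), $\kappa q(\kappa)$ is bounded. Combine Theorems 2.1–2.3 with Proposition 2.1. □

**3. Examples of probability models.** We take $d\ge5$. Condition (8) says that $\sigma'(-s)/\sigma(-s)\ge\beta/(s_0+s)$ wherever $\sigma(-s)>0$. For the first three links below it holds with $\beta=2$ and $s_0=4$.

3.1. *Truncated linear model.* Let $\sigma(s)=(1+T(s))/2$. Then $4\phi_\sigma$ is the modified Huber loss of [17], and $q\le1$. This loss attains the minimax rate $\sqrt{d/n}$ in its own model, with no logarithmic factor and no assumption on the inputs or on $w$. By (11), its mean squared probability error at the training inputs is $O(d/n)$.

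3.2. *Logistic model.* Here $q(\kappa)=\ln((1-\kappa)/\kappa)$, and $\phi_\sigma$ is the logistic regression loss. The best convex rate is $\sqrt{(d/n)\ln(n/d)}$. Maximum likelihood is rate optimal among convex losses. Neither it nor any other convex loss attains the minimax rate for probability estimation, and no score loss attains it for classification.

3.3. *Probit model.* For the normal distribution function $\Phi$, we have $q(\kappa)\asymp\sqrt{\ln(1/\kappa)}$. The best convex rate is $\sqrt{d/n}\,\ln^{1/4}(n/d)$. It is attained by $\phi_\sigma(p)=\Phi'(p)-p\Phi(-p)$, which is not the likelihood loss.

3.4. *Student and Cauchy models.* With $\nu$ degrees of freedom, $q(\kappa)\asymp\kappa^{-1/\nu}$. If $\nu>1$, then (8) holds with any $\beta\in(1,\nu)$ and a large $s_0$, and the best convex rate is $(d/n)^{(\nu-1)/(2\nu)}$. For $\nu=2$, reaching error $\varepsilon$ takes order $d/\varepsilon^4$ observations with the best convex loss, compared with $d/\varepsilon^2$ without convexity.

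If $\nu\le1$, which includes the Cauchy link, then $\rho\ge c$. Theorems 2.1 and 2.2 do not require (8). They show that the worst-case error stays bounded away from zero, however the loss is chosen for each sample size.

**4. Known input distributions and arbitrary penalties.** In Section 2 the input distribution was chosen after the loss. One might hope to do better by adapting the loss to the inputs, for example by downweighting points of high leverage, or by using a nonconvex penalty. For links with polynomial tails, neither improves the rate of probability estimation. When $d=2$, four input points suffice to show this.

THEOREM 4.1. *Let $d\ge2$, and suppose that the link satisfies $\sigma(-2s)\ge c\,\sigma(-s)$ for all $s\ge0$. There is an input distribution $\mu$ with at most $2d$ support points, depending only on $\sigma$, $n$ and $d$, with the following property.*

*For each support point $x$, let $\phi_{x,\pm}$ be convex functions that are not both constant on $[-1,1]$. Let $\Omega:\mathbb R^d\to(-\infty,\infty]$ be any function that is not identically infinite. If $\hat v$ is a function of the unordered sample that minimizes*
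$$\sum_i\phi_{X_i,Y_i}(v^TX_i)+\Omega(v),$$
*then $\sup_w\mathbf E\,e_{\rm pr}(\hat v)\ge c\rho$ for inputs drawn from $\mu$.*

PROOF. Put $t=q(\kappa)$ and $\delta=\alpha\rho$, with $\alpha$ a small constant. For bounded $t$, use the distribution in Proposition 2.1. Otherwise $t$ and $1/\kappa$ are large. In each of $k=\lfloor d/2\rfloor$ orthogonal coordinate planes take the points
$$a_\pm=(1,\pm\delta/t),\qquad b_\pm=(\pm\delta/t,1).$$
Let $\mu$ give each point mass $p=1/(4k)$. Then $1/2\le np\kappa\le3/4$.

Fix a plane, and let $L>0$ be the largest Lipschitz constant on $[-1,1]$ among its eight losses. By convexity, one of these losses has slope at most $-L$ throughout $(-\infty,-1)$, or slope at least $L$ throughout $(1,\infty)$. By exchanging the two coordinates, and by reversing scores and labels, we may assume that the first alternative holds for $\phi_{b,Y_*}$, where $b\in\{b_+,b_-\}$ and $Y_*\in\{\pm1\}$.

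In this plane take the true parameter to be $(0,-\theta t)$, where $\theta$ is uniform on $\{1,2\}$. Do this independently in each plane, in that plane's own orientation. Call an estimate *accurate* in the plane if its scores at $a_\pm$ are within $\delta/8$ of the true scores $\mp\theta\delta$. Its score at $b$ is then within $t/4$ of $-\theta t$. By (2), an inaccurate plane contributes at least $c\delta/k$ to $e_{\rm pr}$.

Fix the parameters in the other planes. Couple samples $S_1$ and $S_2$ for $\theta=1$ and $\theta=2$ by using the same inputs, and by generating the labels from the same uniform variables. Let $N_{x,Y}$ and $p_{x,Y}$ be the counts and cell probabilities for $S_2$. Let $\mathcal A$ be the event that:

- neither sample has a label $+1$ at $b_\pm$;
- the samples differ in at most $C\delta/\kappa$ labels at $a_\pm$;
- $N_{a_+,1}\ge np_{a_+,1}/2$ and $N_{b,-1}\le2np$.

The first condition has probability $(1-2p\kappa)^n\ge1/8$. The inequalities of Markov and Chebyshev then give $P(\mathcal A)\ge1/10$, for a constant $C$ independent of $\alpha$.

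On $\mathcal A$, form $S_2'$ from $S_2$ by replacing one observation $(a_+,1)$ by $(b,Y_*)$. This map is injective on count vectors. It multiplies their probability by
$$\frac{N_{a_+,1}}{p_{a_+,1}}\cdot\frac{p_{b,Y_*}}{N_{b,Y_*}+1}\ge\frac{np_{b,Y_*}}{2(N_{b,Y_*}+1)}\ge c.$$
For $Y_*=-1$, the last inequality follows from $N_{b,-1}\le2np$. For $Y_*=1$, it follows from $N_{b,1}=0$ and $np\,\sigma(-2t)\ge c$. Consequently,
$$P\big(\mathcal A,\ \hat v(S_2')\text{ inaccurate for }\theta=2\big)\le C\,P\big(\hat v(S_2)\text{ inaccurate}\big).\tag{12}$$

We claim that, on $\mathcal A$, the estimates $v_1=\hat v(S_1)$ and $v_2=\hat v(S_2')$ cannot be accurate for $\theta=1$ and $\theta=2$, respectively. Let $\Gamma$ be the objective for $S_2'$ minus the objective for $S_1$, with the penalty omitted. Adding the two inequalities that express minimality gives $\Gamma(v_2)\le\Gamma(v_1)$, because the penalty cancels.

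Now $\Gamma(v)$ equals $\phi_{b,Y_*}(v^Tb)$ plus a signed sum of at most $C\delta/\kappa+1$ losses at $a_\pm$. If both estimates were accurate, their scores at $a_\pm$ would lie in $[-1,1]$ and differ by at most $2\delta$. Their scores at $b$ would satisfy $v_2^Tb+t/2\le v_1^Tb\le-1$. For small $\alpha$ this would give
$$\Gamma(v_2)-\Gamma(v_1)\ge Lt/2-2L\delta(C\delta/\kappa+1)>0,$$
which proves the claim.

By the claim and (12),
$$P\big(\hat v(S_1)\text{ inaccurate}\big)+C\,P\big(\hat v(S_2)\text{ inaccurate}\big)\ge1/10.$$
Averaging over the parameters and summing over the $k$ planes gives $\mathbf E\,e_{\rm pr}(\hat v)\ge c\delta$. □

All Student links satisfy the hypothesis. For $\nu>1$, the unweighted and unpenalized loss $\ell_\sigma$ is therefore rate optimal in this larger family as well.

**5. Conclusion.** In a correctly specified binary model, the worst-case price of a convex loss is set by the size of the score needed to represent probability $d/n$. Large scores are a drawback that no choice of convex loss can remove. Within the class (8), convexity is free exactly when the link reaches $0$ and $1$, as it does for the modified Huber loss.

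These statements concern uniform rates. The difficult distributions depend on $n$, and no bound is imposed on $w$, so there is no conflict with the asymptotic theory for a fixed distribution. The lower bounds apply to a single minimization over the model's own parameter. They do not cover procedures that enlarge the parameter space or reweight the observations after a first fit. We do not know whether the classification bound extends from score losses to all convex losses, or whether adapting the loss to the input distribution can reduce the logarithmic price in the logistic model.
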